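# Generic Convergence Rates for the Multiplier in SQP Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Chiang and Tapia (1989) asserted a dichotomy for SQP methods whose Hessian approximations and their inverses are bounded: if the variable $x$ and the pair $(x,\lambda)$ converge $q$-superlinearly, then the $q_1$ factor of the multiplier $\lambda$ is $0$ or $\infty$. We show that this is false. Every value in $[0,\infty]$ occurs on $C^\infty$ problems, for the Newton method and for the standard secant methods.

We then prove a generic form of the dichotomy under weaker hypotheses, and give a sharp condition that removes its second alternative. Let $h(x)=0$ be the $m$ constraints. Adding $h(x)^TWx$ to the objective gives an equivalent problem and carries SQP sequences to SQP sequences. If the pair converges $q$-superlinearly, then the dichotomy holds for all $W$ outside a $\sigma$-porous set, and for almost every $W$ the multiplier has the $q$-order of the pair. If the $m$-th powers of the error ratios of the pair are summable, then the multiplier converges $q$-superlinearly for almost every $W$. No weaker condition on these ratios suffices.

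Consequently, for almost every $W$ and almost all initial data, nonterminating convergence to a regular solution has the following properties. The Newton multipliers have $q$-order at least two. The Broyden and PSB multipliers converge $q$-superlinearly, provided that two of the constraints are affine and the pair converges $r$-linearly. For the Newton method on analytic problems we also obtain a multi-step estimate with no exceptional set.

**Key words:** SQP method, Lagrange multiplier, superlinear convergence, $q$-order, secant method, genericity

2020 Mathematics Subject Classification: Primary 90C55, 65K05

# 1 Introduction

The setting of this paper is the nonlinear program

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $m\ge1$. Its Lagrangian is $\ell(x,\lambda)=f(x)+\lambda^Th(x)$. The columns of the $n\times m$ matrix $\nabla h(x)$ are the gradients of the constraints $h^{(1)},\dots,h^{(m)}$. We write the successive quadratic programming (SQP) method in terms of the optimality conditions of its subproblem.

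ALGORITHM (SQP Method): For $k=0,1,\dots$, select an $n\times n$ matrix $B_k$, find $s_k$ and $\lambda_{k+1}$ with

$$B_ks_k+\nabla f(x_k)+\nabla h(x_k)\lambda_{k+1}=0,\qquad \nabla h(x_k)^Ts_k+h(x_k)=0, \tag{1.2}$$

and set $x_{k+1}=x_k+s_k$.

Any $\{(x_k,\lambda_k,B_k)\}$ obtained in this way is an *SQP sequence*. The *Newton method* takes $B_k=\nabla_x^2\ell(x_k,\lambda_k)$. A *secant method* is any method for which

$$B_{k+1}s_k=y_k:=\nabla_x\ell(x_{k+1},\lambda_{k+1})-\nabla_x\ell(x_k,\lambda_{k+1}). \tag{1.3}$$

The Broyden, PSB, DFP and BFGS methods are examples. With $r_k=y_k-B_ks_k$, the first two are given respectively by

$$B_{k+1}=B_k+\frac{r_ks_k^T}{s_k^Ts_k},\qquad B_{k+1}=B_k+\frac{r_ks_k^T+s_kr_k^T}{s_k^Ts_k}-\frac{(r_k^Ts_k)s_ks_k^T}{(s_k^Ts_k)^2}, \tag{1.4}$$

where $B_0$ is symmetric in the case of PSB.

Our terminology for rates is that of Ortega and Rheinboldt (1970). For a sequence with error norms $a_k\to0$ and for $p\ge1$, the $q_p$ *factor* is $q_p=\limsup a_{k+1}/a_k^p$. Here $0/0=0$, and $a/0=\infty$ for $a>0$. Convergence is $q$-*superlinear* when $q_1=0$, and $r$-*linear* when $a_k=O(c^k)$ for some $c<1$. The $q$-*order* is $\inf\{p:q_p=\infty\}$. When $a_k>0$ for large $k$, taking logarithms gives the familiar formula (see Potra (1989))

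$$q\text{-order}=\max\Big\{1,\ \liminf_{k\to\infty}\frac{\log a_{k+1}}{\log a_k}\Big\}. \tag{1.5}$$

Rates for the pair and for the variable are well understood. The Newton method is $q$-quadratic in $(x,\lambda)$, and Han (1976) and Tapia (1977) obtained $q$-superlinear convergence of the pair for secant methods. Superlinear convergence of $x$ alone was characterized by Boggs, Tolle and Wang (1982) and Fontecilla, Steihaug and Tapia (1987), and was studied for perturbed SQP methods by Fernández, Izmailov and Solodov (2010). Wu, Wang and Hu (2026) recently showed that for stabilized SQP the variable can fail to be $q$-superlinear although the pair is $q$-quadratic.

Much less is known about the multiplier, although $q$-rates for it serve as hypotheses in Boggs and Tolle (1985) and in Gill, Murray, Saunders and Wright (1986). Gould, Orban, Sartenaer and Toint (2002) obtained componentwise $q$-superlinear convergence, at a nearly quadratic rate, by replacing the Newton method with a path-following variant. For unmodified SQP methods the closest work we know is that of Chiang and Tapia (1989). They gave sufficient conditions that assume the error in $x$ to be bounded by a multiple of the error in $\lambda$. Their main result, Theorem 5.1 of that report, asserts the following under the standard assumptions.

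> **(D)** If $\{x_k\}$ and $\{(x_k,\lambda_k)\}$ converge $q$-superlinearly, and $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, then the $q_1$ factor of $\{\lambda_k\}$ is $0$ or $\infty$.

Their Theorem 5.2(iv) draws the same conclusion for the four secant methods named above. They also expressed, without proof, the belief that the value $\infty$ does occur but that the value $0$ is the usual one.

We find that (D) is false, so it must be corrected before it can be improved. Its conclusion does hold generically, and for this only the hypothesis on the pair is needed. Under a sharp summability condition, the generic value of the factor is $0$.

Genericity refers to the objectives $f(x)+h(x)^TWx$, all of which agree with $f$ on the feasible set. Adding multiples of the constraints to the objective is a classical device. Zanon (2020) discusses the effect of a related "rotation" of the cost on SQP iterates in optimal control. Testing a property along a finite-dimensional family of perturbations is the idea behind prevalence in Hunt, Sauer and Yorke (1992). Our proof of the generic dichotomy adapts the density argument of Cassels (1950) from Diophantine approximation; see also Beresnevich and Velani (2008).

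Section 2 contains the assumptions and three lemmas. Section 3 disproves (D). Section 4 contains the main result, Theorem 4.1, and shows that it is sharp. Section 5 applies it to the Newton method with arbitrary constraints and to the Broyden and PSB methods with some affine constraints. That section also treats analytic problems. Section 6 summarizes the results and states what remains open.

# 2 Preliminaries

Let $x_*$ be a local solution of (1.1) with multiplier $\lambda_*$. We abbreviate $\nabla h(x_k)$ to $\nabla h_k$ and $\nabla h(x_*)$ to $\nabla h_*$, treat $h$ and $\nabla f$ likewise, and put $A_*=\nabla_x^2\ell(x_*,\lambda_*)$. The Euclidean norm and its operator norm are written $|\cdot|$, and the Frobenius norm is $\|\cdot\|_F$. The following assumptions are in force unless we say otherwise.

- **A1.** $f$ and $h$ are $C^2$ near $x_*$, and their second derivatives are Lipschitz continuous at $x_*$.
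- **A2.** $\nabla h_*$ has rank $m$.
- **A3.** $A_*$ is positive definite on the null space of $\nabla h_*^T$.
- **A4.** $\{(x_k,\lambda_k,B_k)\}$ is an SQP sequence with $(x_k,\lambda_k)\to(x_*,\lambda_*)$. It is *nonterminating*: $x_k\ne x_*$ and $s_k\ne0$ for all $k$.

We do not require the $B_k$ to be invertible or bounded. Set

$$e_k=x_k-x_*,\quad \mu_k=\lambda_k-\lambda_*,\quad z_k=(e_k,\mu_k),\quad \eta_k=\frac{|z_{k+1}|}{|z_k|},\quad \theta_k=\frac{|(B_k-A_*)s_k|}{|s_k|}.$$

For $W\in\mathbb R^{m\times n}$, let $(P_W)$ be problem (1.1) with $f$ replaced by

$$f^W(x)=f(x)+h(x)^TWx .$$

Let $\ell^W$ be its Lagrangian, and define

$$\lambda_k^W=\lambda_k-Wx_k,\qquad B_k^W=B_k+\nabla h_kW+W^T\nabla h_k^T. \tag{2.1}$$

For $1\le\nu\le m$, let $\mathcal W_\nu$ be the space of $m\times n$ matrices whose last $m-\nu$ rows vanish. Its dimension is $\nu n$, and $\mathcal W_m=\mathbb R^{m\times n}$.

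**Lemma 2.1** *Let $W\in\mathbb R^{m\times n}$.*

(i) *Problem $(P_W)$ and the sequence $\{(x_k,\lambda_k^W,B_k^W)\}$ satisfy A1–A4, with solution $x_*$ and multiplier $\lambda_*^W=\lambda_*-Wx_*$. The linear system (1.2) is nonsingular for $B_k^W$ exactly when it is nonsingular for $B_k$.*

(ii) *If the original sequence is generated by the Newton method for (1.1), then the new one is generated by the Newton method for $(P_W)$.*

(iii) *The same is true of the Broyden and PSB methods if the first $\nu$ constraints are affine and $W\in\mathcal W_\nu$.*

*Proof.* We have $\nabla f^W=\nabla f+\nabla h\,Wx+W^Th$. Hence

$$B_k^Ws_k+\nabla f^W(x_k)+\nabla h_k\lambda_{k+1}^W=\big(B_ks_k+\nabla f_k+\nabla h_k\lambda_{k+1}\big)+W^T\big(\nabla h_k^Ts_k+h_k\big)=0,$$

and similarly $\nabla_x\ell^W(x_*,\lambda_*^W)=0$. A second differentiation gives

$$\nabla_x^2\ell^W(x,\lambda-Wx)=\nabla_x^2\ell(x,\lambda)+\nabla h(x)W+W^T\nabla h(x)^T. \tag{2.2}$$

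This yields A3 and part (ii). Assumptions A1 and A2 are immediate. The new coefficient matrix of (1.2) is obtained from the old one by congruence with $\begin{pmatrix}I&0\\W&I\end{pmatrix}$, which completes (i).

In case (iii), $G=\nabla h(x)W$ is constant and $W^Th(x)$ is affine with Jacobian $G^T$. Moreover

$$\nabla_x\ell^W(x,\lambda_{k+1}^W)=\nabla_x\ell(x,\lambda_{k+1})+G(x-x_{k+1})+W^Th(x).$$

So $y_k$ becomes $y_k+(G+G^T)s_k$, while $B_k^W=B_k+G+G^T$. The vector $r_k$ is therefore unchanged, and so are the corrections in (1.4). $\square$

The multiplier error of the new sequence is

$$\mu_k^W=\mu_k-We_k .$$

It satisfies

$$|\mu_k^W|\le(1+|W|)|z_k|,\qquad |z_k|\le(1+|W|)|e_k|+|\mu_k^W|. \tag{2.3}$$

The transformation leaves $\{x_k\}$ alone and changes $z_k$ by a fixed invertible linear map. It therefore preserves the $q$-order and the $q$-superlinear convergence of both the variable and the pair.

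The next two lemmas are standard in substance; see Broyden, Dennis and Moré (1973) and Dennis and Moré (1974). We prove them in the form we need.

**Lemma 2.2** *If $\theta_k\to0$, then $|z_{k+1}|=O\big((\theta_k+|e_k|)|e_k|\big)$. In particular the variable and the pair converge $q$-superlinearly. For the Newton method, $|z_{k+1}|=O(|z_k|^2)$.*

*Proof.* By A1, $\nabla_x\ell(x_k,\lambda_*)=A_*e_k+O(|e_k|^2)$ and $h_k=\nabla h_k^Te_k+O(|e_k|^2)$. So (1.2) gives

$$\begin{pmatrix}A_*&\nabla h_k\\ \nabla h_k^T&0\end{pmatrix}z_{k+1}=\begin{pmatrix}-(B_k-A_*)s_k\\0\end{pmatrix}+O(|e_k|^2).$$

By A2 and A3 the matrix on the left has a nonsingular limit. Thus for large $k$

$$|z_{k+1}|\le C\big(\theta_k(|e_k|+|z_{k+1}|)+|e_k|^2\big),$$

and the term in $|z_{k+1}|$ can be absorbed on the left. For the Newton method, A1 gives $\theta_k=O(|z_k|)$. $\square$

**Lemma 2.3** *For the Broyden and PSB methods, if the pair converges $r$-linearly, then $\sum\eta_k^2<\infty$.*

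*Proof.* Let $E_k=B_k-A_*$, $Q_k=I-s_ks_k^T/s_k^Ts_k$ and $\epsilon_k=|z_k|+|z_{k+1}|$. By A1, $|y_k-A_*s_k|=O(\epsilon_k|s_k|)$. Hence $E_{k+1}=E_kQ_k+O(\epsilon_k)$ for Broyden, and $E_{k+1}=Q_kE_kQ_k+O(\epsilon_k)$ for PSB. In both cases

$$\|E_{k+1}\|_F\le\big(\|E_k\|_F^2-\theta_k^2\big)^{1/2}+O(\epsilon_k).$$

Since $\sum\epsilon_k<\infty$, the sequence $\{E_k\}$ is bounded. Squaring then gives $\theta_k^2\le\|E_k\|_F^2-\|E_{k+1}\|_F^2+O(\epsilon_k)$, so $\sum\theta_k^2<\infty$. Finally, $\eta_k=O(\theta_k+|e_k|)$ by Lemma 2.2. $\square$

# 3 The Possible $q_1$ Factors of $\lambda$

We start with a counterexample to (D) that can be checked by hand.

**Example 3.1** Let $c>0$, $x=(u,v,t)$, $h(x)=t$ and

$$f(x)=\sqrt{1+v^2}-\sqrt{1-u^2}-t\,(u-v+cu^9).$$

Then $x_*=0$ and $\lambda_*=0$, assumptions A1–A3 hold, and $\det A_*=-2$. Start the Newton method at $x_0=(u_0,u_0,0)$ with $u_0>0$ small. System (1.2) gives $t_k=0$, $u_{k+1}=u_k^3$ and $v_{k+1}=-v_k^3$, so $v_k=(-1)^ku_k$. For $k\ge1$ it also gives

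$$\lambda_k=u_k-v_k-c\,(8-9u_{k-1}^2)\,u_{k+1}.$$

Thus $\lambda_k\sim-8cu_{k+1}$ for even $k$, and $\lambda_k\sim2u_k$ for odd $k$. The $q_1$ factor of $\{\lambda_k\}$ is $1/(4c)$. Since $B_k\to A_*$, Lemma 2.2 shows that all the hypotheses of (D) hold.

The gap in the proof of Chiang and Tapia is at their equation (5.10), where the term $x_k-x_*$ is dropped from an auxiliary vector $w_k$. Along the subsequence in question, their (5.4) and (5.9) give $w_k=o(|x_k-x_*|)$. So the dropped term is not negligible.

Example 3.1 uses special starting points and exact Hessians. We now show that neither is responsible for the failure. Let $x=(u,t)$ with $|u|<1$, and consider

$$f(x)=F(u)+t\,\gamma(u)F'(u)+\tfrac12t^2,\qquad h(x)=t,\qquad F(u)=-u-\log(1-u). \tag{3.1}$$

Here $\gamma$ is $C^\infty$ and *flat* at $0$, meaning that it vanishes there together with all its derivatives. Then $x_*=0$, $\lambda_*=0$ and $A_*=I$. We write $\gamma[u,v]$ for the divided difference, with $\gamma[u,u]=\gamma'(u)$.

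**Lemma 3.1** *For problem (3.1), put $v_k=u_k$ for the Newton method and $v_k=u_{k-1}$ for a secant method. Then $\theta_k\to0$, and for $k\ge2$ (for $k\ge1$ if $t_0=0$)*

$$u_{k+1}=u_kv_k,\qquad \lambda_{k+1}=u_kv_k\,\gamma[u_k,v_k]. \tag{3.2}$$

*Proof.* The constraint is linear, so $t_k=0$ for $k\ge1$. From then on only the first column of $B_k$ enters (1.2). Let $g=\gamma F'$. By the definition of the Newton method, or by (1.3), this column is $(F'[u_k,v_k],\,g[u_k,v_k])^T$. It tends to $(1,0)^T$, so $\theta_k\to0$.

We have $F'(u)=u/(1-u)$ and $F'[u,v]=1/((1-u)(1-v))$. The first equation of (1.2) thus gives

$$\Delta:=u_{k+1}-u_k=-u_k(1-v_k).$$

Since $g[u,v]=\gamma(u)F'[u,v]+\gamma[u,v]F'(v)$, the second equation gives

$$-\lambda_{k+1}=g(u_k)+g[u_k,v_k]\Delta=\gamma[u_k,v_k]F'(v_k)\Delta=-u_kv_k\gamma[u_k,v_k].\qquad\square$$

**Theorem 3.1** *Let $q\in[0,\infty]$. There is a $C^\infty$ problem of the form (3.1) on which every Newton sequence satisfying A4 has these properties:*

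(i) *$\{x_k\}$ and $\{(x_k,\lambda_k)\}$ converge $q$-superlinearly;*

(ii) *the $q_1$ factor of $\{\lambda_k\}$ equals $q$.*

*There is also such a problem on which every sequence that satisfies A4 and comes from a secant method has properties (i) and (ii).*

*Proof.* Part (i) follows from Lemmas 3.1 and 2.2, whatever $\gamma$ is. Put $a_k=|u_k|$ and $L(v)=\log(1/v)$. By (3.2), $L(a_{k+1})/L(a_k)\to\tau$, where $\tau=2$ for the Newton method and $\tau=(1+\sqrt5)/2$ for a secant method.

Define a weight $\omega$ on $(0,1)$ as follows. If $0<q<\infty$, let $\omega=L^\alpha$ with $\tau^\alpha=q$. If $q=\infty$, let $\omega=e^{\sqrt L}$. If $q=0$, let $\omega=e^{-\sqrt L}$. In each case

$$\lim_{v\downarrow0}\frac{v\omega'(v)}{\omega(v)}=0,\qquad \lim_{k\to\infty}\frac{\omega(a_{k+1})}{\omega(a_k)}=q. \tag{3.3}$$

Let $\chi$ be a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. With $b_j=e^{-j!}$, set

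$$\psi(v)=\sum_{j\ge1}e^{-1/b_j}\chi(v/b_j).$$

The series and all its termwise derivatives converge uniformly. So $\psi$ is $C^\infty$, nondecreasing, flat at $0$ and positive for $v>0$.

The function $\psi$ is constant on $I_j=[b_{j+1},b_j/2]$. The ratio of the endpoints of $L(I_j)=[j!+\log2,(j+1)!]$ tends to infinity. Hence, for each $N$, every $I_j$ with $j$ large contains $N$ consecutive terms of $\{a_k\}$.

Now take

$$\gamma(u)=\int_0^{|u|}\psi(v)\,\omega(v)\,v^{-2}\,dv .$$

Each derivative of $\omega(v)v^{-2}$ grows at most like a power of $1/v$ as $v\downarrow0$. So $\gamma$ is $C^\infty$ and flat at $0$. We claim that

$$|\lambda_{k+1}|=(1+o(1))\,\psi(\xi_k)\,\omega(a_k)\quad\text{for some }\xi_k\in[a_k,a_{k-1}]. \tag{3.4}$$

For the Newton method this is immediate from (3.2), with $\xi_k=a_k$. For a secant method, use (3.2), the fact that $a_k/a_{k-1}\to0$, and the mean value theorem for integrals to get

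$$|\lambda_{k+1}|=(1+o(1))\,a_k\,\psi(\xi_k)\int_{a_k}^{a_{k-1}}\omega(v)v^{-2}\,dv .$$

Let $\Omega(v)=\omega(v)/v$. By (3.3), $\Omega'(v)=-(1+o(1))\omega(v)v^{-2}$ as $v\downarrow 0$, and $\sqrt v\,\Omega(v)$ is decreasing near $0$. The second fact gives $\Omega(a_{k-1})=o(\Omega(a_k))$. The integral is therefore $(1+o(1))\Omega(a_k)$, which proves (3.4).

It follows that

$$\frac{|\lambda_{k+2}|}{|\lambda_{k+1}|}=(1+o(1))\,\frac{\psi(\xi_{k+1})}{\psi(\xi_k)}\,\frac{\omega(a_{k+1})}{\omega(a_k)}.$$

The quotient of the values of $\psi$ is at most $1$, because $\xi_{k+1}\le a_k\le\xi_k$. It equals $1$ whenever $a_{k-1},a_k,a_{k+1}$ lie in the same $I_j$, and this happens infinitely often. Now (3.3) gives (ii). $\square$

Sequences satisfying A4 exist for initial data arbitrarily close to $(x_*,A_*)$. Take $x_0=(u_0,0)$ with $u_0\ne0$ small. For the Newton method, $u_{k+1}=u_k^2$ from the start. For the four standard secant methods take $B_0=I$. Then $u_1=-u_0^2/(1-u_0)$, and (3.2) applies afterwards. The updates are defined, since $s_k\neq0$ and $y_k^Ts_k>0$.

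Thus Theorem 5.2(iv) of Chiang and Tapia fails as well. The case $q=\infty$ confirms their belief that an unbounded factor can occur.

# 4 Implications of $(x,\lambda)$ on $\lambda$

Theorem 3.1 shows that (D) cannot be saved by discarding a small set of starting points. It can be saved by discarding a small set of matrices $W$. In this section we fix an SQP sequence and write $q(W)$ for the $q_1$ factor of $\{\lambda_k^W\}$.

A subset $S$ of a finite-dimensional normed space is *porous* if every $W\in S$ has the following property. There are $c>0$, radii $\rho_j\to0$ and points $V_j$ with $|V_j-W|\le\rho_j$, such that the open ball of radius $c\rho_j$ about $V_j$ misses $S$. A countable union of porous sets is *$\sigma$-porous*. Such a set is of first category, and by the Lebesgue density theorem it has measure zero. We write $\mathcal H^d$ for $d$-dimensional Hausdorff measure.

**Lemma 4.1** *Let $0<\sigma\le\nu\le m$, and let $\delta_k>0$ satisfy $\sum\delta_k^\sigma<\infty$. Then for all $W\in\mathcal W_\nu$ outside a set of $\mathcal H^{\nu n-\nu+\sigma}$ measure zero,*

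$$|\mu_k^W|>\delta_k|z_k|\quad\text{for all large }k. \tag{4.1}$$

*Proof.* We use the Borel–Cantelli covering argument. Fix an integer $R\geq1$ and let

$$S_k=\{W\in\mathcal W_\nu:\ \|W\|_F\le R,\ |\mu_k^W|\le\delta_k|z_k|\}.$$

Suppose that $\delta_k\le\frac12$ and $S_k\neq\emptyset$. Then (2.3) gives $|z_k|\le2(1+R)|e_k|$. With $\hat e=e_k/|e_k|$, any two members $V,W$ of $S_k$ therefore satisfy

$$|(V-W)\hat e|\le4(1+R)\delta_k .$$

The space $\mathcal W_\nu$ is the orthogonal sum of the $\nu$-dimensional subspace of matrices $a\hat e^T$ and the $(\nu n-\nu)$-dimensional subspace on which $W\hat e=0$. The projection of $S_k$ on the first has diameter at most $4(1+R)\delta_k$. Its projection on the second has diameter at most $2R$. So $S_k$ is covered by at most $C\delta_k^{-(\nu n-\nu)}$ sets of diameter at most $\delta_k$, with $C$ independent of $k$.

For each large $K$, the matrices lying in infinitely many $S_k$ are covered by these sets with $k\ge K$. The sum of the $(\nu n-\nu+\sigma)$-th powers of the diameters is at most $C\sum_{k\ge K}\delta_k^\sigma$, which tends to $0$. Taking the union over $R$ completes the proof. $\square$

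The following is our main result. The case $\nu=m$ is the principal one. Smaller values of $\nu$ are needed for the secant methods.

**Theorem 4.1** *Suppose that $\{(x_k,\lambda_k)\}$ converges $q$-superlinearly, and let $1\le\nu\le m$.*

(i) *For all $W\in\mathbb R^{m\times n}$ outside a $\sigma$-porous set, either $q(W)=0$ or $q(W)=\infty$.*

(ii) *For all $W\in\mathcal W_\nu$ outside a set of Hausdorff dimension at most $\nu n-\nu$, the $q$-order of $\{\lambda_k^W\}$ equals the $q$-order of the pair.*

(iii) *If $\sum\eta_k^\sigma<\infty$ for some $\sigma\in(0,\nu]$, then $q(W)=0$ for all $W\in\mathcal W_\nu$ outside a set of $\mathcal H^{\nu n-\nu+\sigma}$ measure zero. In particular, if*

$$\sum_k\eta_k^m<\infty, \tag{4.2}$$

*then $\{\lambda_k^W\}$ converges $q$-superlinearly for almost every $W\in\mathbb R^{m\times n}$.*

*Proof.* (i) For each integer $M\ge1$ let

$$T_M=\{W:\ |\mu_{k+1}^W|\le M|\mu_k^W|\text{ for all }k\ge M\}.$$

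Every $W$ with $q(W)<\infty$ lies in some $T_M$. It suffices to show that $\{W\in T_M:q(W)>0\}$ is porous.

Fix such a $W$. There are $\beta\in(0,1]$ and an infinite set $K$ of indices $k\ge M$ on which $\mu_{k+1}^W\ne0$ and

$$|\mu_{k+1}^W|\ge\beta|\mu_k^W|. \tag{4.3}$$

Because $W\in T_M$, we also have $\mu_k^W\ne0$ for $k\in K$. By (4.3) and the first inequality in (2.3),

$$|\mu_k^W|\le\beta^{-1}(1+|W|)\,\eta_k|z_k|=o(|z_k|)\qquad(k\in K).$$

The second inequality in (2.3) then gives $|z_k|\le2(1+|W|)|e_k|$ for large $k\in K$. Consequently

$$\rho_k:=\frac{|\mu_k^W|}{|e_k|}\to0\quad\text{and}\quad\frac{|e_{k+1}|}{|e_k|}\to0\qquad(k\in K). \tag{4.4}$$

Define $V_k=W+\mu_k^We_k^T/|e_k|^2$. Then $|V_k-W|=\rho_k$ and $\mu_k^{V_k}=0$. Put $c=\beta/(4M)$ and suppose that $|V-V_k|<c\rho_k$. On the one hand,

$$|\mu_k^V|=|(V-V_k)e_k|\le c|\mu_k^W|.$$

On the other hand $|V-W|\le2\rho_k$, so (4.3) and (4.4) give, for large $k\in K$,

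$$|\mu_{k+1}^V|\ge|\mu_{k+1}^W|-2\rho_k|e_{k+1}|\ge\Big(\beta-2\frac{|e_{k+1}|}{|e_k|}\Big)|\mu_k^W|\ge\frac\beta2|\mu_k^W|.$$

Hence $|\mu_{k+1}^V|>M|\mu_k^V|$, and $V\notin T_M$. This is the required porosity.

(ii) Apply Lemma 4.1 with $\delta_k=e^{-\sqrt k}$. Every $\sigma\in(0,\nu]$ is admissible, so the set on which (4.1) fails has dimension at most $\nu n-\nu$. For any other $W$ and all large $k$,

$$e^{-\sqrt k}|z_k|<|\mu_k^W|\le(1+|W|)|z_k|.$$

Since $|z_k|\le e^{-k}$ for large $k$, we get $\log|\mu_k^W|/\log|z_k|\to1$. Now use (1.5).

(iii) Choose positive $c_k\to\infty$ so slowly that $\sum(c_k\eta_k)^\sigma<\infty$. Apply Lemma 4.1 with $\delta_k=c_k\eta_k$. Outside the exceptional set, for large $k$,

$$\frac{|\mu_{k+1}^W|}{|\mu_k^W|}\le\frac{(1+|W|)\,\eta_k|z_k|}{c_k\eta_k|z_k|}=\frac{1+|W|}{c_k}\to0 .$$

The last assertion is the case $\sigma=\nu=m$. $\square$

The dimension bound in (ii) is attained in Theorem 3.1 when $q>0$. There $m=1$ and $n=2$. For every $W$ on the line $\{(0,w)\}$, the multiplier has $q$-order $1$ while the pair has $q$-order $\tau>1$.

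The hypothesis on the pair is necessary for the conclusion of (iii).

**Proposition 4.1** *If $q(W)=0$ on a subset of $\mathbb R^{m\times n}$ of positive measure, then $\{(x_k,\lambda_k)\}$ converges $q$-superlinearly.*

*Proof.* The subset lies in no affine hyperplane. So it contains $W_0,\dots,W_N$ whose differences $W_i-W_0$ span $\mathbb R^{m\times n}$. Then $\|(e,\mu)\|=\max_i|\mu-W_ie|$ is a norm, and $\|z_{k+1}\|=o(\|z_k\|)$. $\square$

We next show that (4.2) cannot be relaxed. This requires a covering lemma.

**Lemma 4.2** *Let $0<\delta_k\le1$ and $\sum\delta_k^m=\infty$. There are unit vectors $v_k\in\mathbb R^{m+1}$ with the following property. For every nonzero $V\in\mathbb R^{m\times(m+1)}$ there is an infinite set of indices along which $|Vv_k|=o(\delta_k)$ and $|Vv_{k+1}|$ is a positive constant.*

*Proof.* Comparing surface areas gives a constant $C_m$ such that $\sum\rho_j^m\le C_m$ whenever open balls of radii $\rho_j/2\le\frac12$, centered on the unit sphere, are disjoint.

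The series $\sum\delta_k^m$ diverges over the even indices or over the odd ones. Split such a parity class into consecutive finite blocks $K_1,K_2,\dots$ with $\sum_{k\in K_i}(\delta_k/i)^m>C_m$.

Run through $K_i$ in order of decreasing $\delta_k$. If possible, choose $v_k$ on the sphere outside the open balls of radius $\delta_j/i$ about the points $v_j$ already chosen for this block. Otherwise choose it arbitrarily. If the first choice were always possible, the balls of half these radii would be disjoint, contrary to the definition of $C_m$. So the balls of each block cover the sphere.

For $k\in K_i$, let $v_{k+1}$ be the coordinate vector whose number is congruent to $i$ modulo $m+1$. If $v_0$ is still undefined, choose it arbitrarily.

Given $V\ne0$, take a unit vector $v$ with $Vv=0$ and a coordinate vector $w$ with $Vw\ne0$. Infinitely many blocks $K_i$ use $w$. Each contains an index $k$ with $|v_k-v|<\delta_k/i$. For this index $|Vv_k|\le|V|\delta_k/i$ and $|Vv_{k+1}|=|Vw|$. $\square$

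**Theorem 4.2** *Let $m\ge1$, and let $\delta_k\in(0,\frac14]$ satisfy $\delta_k\to0$ and $\sum\delta_k^m=\infty$. There are a strongly convex quadratic program with $m$ constraints and an SQP sequence for it such that*

(i) *the $B_k$ are symmetric positive definite, $B_k\to A_*$, and $\eta_k=\delta_k$ for all $k$;*

(ii) *$q(W)=\infty$ for every $W$ outside a proper linear subspace.*

*Proof.* Let $x=(u,t)\in\mathbb R^{m+1}\times\mathbb R^m$, $f(x)=\frac12|x|^2$ and $h(x)=t$. Take $v_k$ from Lemma 4.2. Put $a_0=1$, $a_{k+1}=\delta_ka_k$, $x_k=(a_kv_k,0)$ and $\lambda_k=0$.

A suitable multiple of a reflection is a symmetric matrix $E_k$ with

$$E_ks_k=-x_{k+1},\qquad |E_k|=\frac{|x_{k+1}|}{|s_k|}\le\frac{\delta_k}{1-\delta_k}.$$

With $B_k=I+E_k$ we have $B_ks_k=-x_k$. So (1.2) and (i) hold.

Let $V$ consist of the first $m+1$ columns of $W$. Then $\mu_k^W=-a_kVv_k$, and

$$\frac{|\mu_{k+1}^W|}{|\mu_k^W|}=\frac{\delta_k|Vv_{k+1}|}{|Vv_k|}.$$

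By Lemma 4.2, the upper limit is infinite whenever $V\ne0$. $\square$

# 5 Implications for the Newton and Secant Methods

By Lemma 2.1, the transformation (2.1) maps Newton sequences to Newton sequences. For these the multiplier is generically $q$-quadratic up to a power of $k$.

**Proposition 5.1** *For a Newton sequence and almost every $W\in\mathbb R^{m\times n}$, the following holds for each $\epsilon>0$:*

$$|\mu_{k+1}^W|\le k^{2/m+\epsilon}\,|\mu_k^W|^2\quad\text{for all large }k. \tag{5.1}$$

*The exponent $2/m$ is optimal. For each $m$ there are a problem with Lipschitz second derivatives and a Newton sequence for it such that, for every $W$ outside a proper linear subspace,*

$$\limsup_{k\to\infty}\frac{|\mu_{k+1}^W|}{k^{2/m}|\mu_k^W|^2}=\infty. \tag{5.2}$$

*Proof.* Apply Lemma 4.1 with $\sigma=\nu=m$ and $\delta_k=(k\log^2k)^{-1/m}$ for $k\ge2$. Together with (2.3) and Lemma 2.2, this gives for almost every $W$

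$$|\mu_{k+1}^W|=O(|z_k|^2)=O\big(\delta_k^{-2}|\mu_k^W|^2\big).$$

This implies (5.1).

For the example we prescribe the iterates by means of bump functions, a standard technique used recently by Liu, Li and Wen (2026). Take $v_k$ from Lemma 4.2 with $\delta_k=(k+1)^{-1/m}$. Put $a_0=\frac14$, $a_{k+1}=a_k^2$ and $u_k=a_kv_k$. Let $\phi$ be a $C^\infty$ function on $\mathbb R^{m+1}$ that equals $1$ near $0$ and vanishes outside the ball of radius $\frac14$. Define

$$F(u)=\tfrac12|u|^2-\sum_k\phi\Big(\frac{u-u_k}{a_k}\Big)\,u_{k+1}^T(u-u_k).$$

The terms of the sum have disjoint supports, and the $j$-th derivatives of the $k$-th term are $O(a_k^{3-j})$. So the partial sums converge in $C^2$ and have uniformly bounded third derivatives. Hence $\nabla^2F$ is Lipschitz. Moreover

$$\nabla F(0)=0,\qquad\nabla F(u_k)=u_k-u_{k+1},\qquad\nabla^2F(0)=\nabla^2F(u_k)=I .$$

For $f(u,t)=F(u)+\frac12|t|^2$ and $h(u,t)=t\in\mathbb R^m$, the iterates $x_k=(u_k,0)$ and $\lambda_k=0$ therefore form a Newton sequence. With $V$ as in Theorem 4.2,

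$$\frac{|\mu_{k+1}^W|}{|\mu_k^W|^2}=\frac{|Vv_{k+1}|}{|Vv_k|^2}.$$

Lemma 4.2 now gives (5.2) whenever $V\ne0$. $\square$

For analytic problems there is a positive result that needs no perturbation and excludes no starting point.

**Theorem 5.1** *Let $f$ and $h$ be real analytic near $x_*$. There are an integer $N\ge1$ and a constant $C$, depending only on the problem and the solution, with the following property. For every Newton sequence converging to $(x_*,\lambda_*)$, the quantities*

$$\Lambda_k=\max_{0\le j<N}|\lambda_{k+j}-\lambda_*|$$

*satisfy $\Lambda_{k+1}\le\Lambda_k$ and $\Lambda_{k+N}\le C|z_k|\Lambda_k$ for all large $k$.*

*Proof.* Near the solution $z_{k+1}=\Phi(z_k)$, where $\Phi$ is analytic and $\Phi(z)=O(|z|^2)$. Let $\varphi_j$ be the multiplier part of the $j$-th iterate of $\Phi$. Then $\mu_{k+j}=\varphi_j(z_k)$ for $j\ge0$ and large $k$.

The ring of germs of real analytic functions at $0\in\mathbb R^{n+m}$ is Noetherian; see Ruiz (1993). Let $\mathfrak m$ be the ideal of germs vanishing at $0$. Let $\mathfrak a$ be the ideal generated by the components of all the $\varphi_j$. Finitely many of these components generate $\mathfrak a$.

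The Artin–Rees lemma (Atiyah and Macdonald (1969), Corollary 10.10) gives an integer $c$ such that

$$\mathfrak m^i\cap\mathfrak a=\mathfrak m^{i-c}(\mathfrak m^c\cap\mathfrak a)\subset\mathfrak m\mathfrak a\qquad(i>c).$$

Choose $N$ so that $2^N>c$ and the components of $\varphi_0,\dots,\varphi_{N-1}$ generate $\mathfrak a$. Since $\varphi_N(z)=O(|z|^{2^N})$, its components lie in $\mathfrak m^{2^N}\cap\mathfrak a\subset\mathfrak m\mathfrak a$. Thus near $0$

$$\varphi_N(z)=\sum_{j<N}M_j(z)\varphi_j(z),$$

with analytic matrices $M_j$ that vanish at $0$.

Evaluating at $z_k$ gives $|\mu_{k+N}|\le C|z_k|\Lambda_k$ for large $k$. Once $C|z_k|\le1$, this implies $\Lambda_{k+1}\le\Lambda_k$. The sequence $|z_k|$ is also eventually decreasing. Applying the bound at $k,\dots,k+N-1$ therefore gives $\Lambda_{k+N}\le C|z_k|\Lambda_k$. $\square$

By Example 3.1, one cannot always take $N=1$. Nor can analyticity be weakened to $C^\infty$. In the Newton case of Theorem 3.1 with $q=1$, the multiplier is constant and nonzero over arbitrarily long stretches.

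We close by turning our results on single sequences into a statement about almost every problem and starting point. Let $h$ have locally Lipschitz second derivatives on an open set $D$. A *$\nu$-family* is a finite-dimensional affine space $\mathcal F$ of objectives with the same smoothness, such that $f^W\in\mathcal F$ whenever $f\in\mathcal F$ and $W\in\mathcal W_\nu$. We equip it with Lebesgue measure. Two examples are:

- the set $\{f^W:W\in\mathcal W_\nu\}$, for any one such objective $f$;
- the space of all polynomials of degree at most $d$, when the first $\nu$ constraints are polynomials of degree less than $d$.

The *initial data* are $(x_0,\lambda_0)$ for the Newton method. They are $(x_0,\lambda_0,B_0)$ for the Broyden and PSB methods, with $B_0$ ranging over the symmetric matrices for PSB. A run is *regular* if it stays in $D$, all its systems (1.2) are nonsingular, and it converges to a pair for which A1–A4 hold. The limit is not fixed in advance.

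**Theorem 5.2** *Let $\mathcal F$ be a $\nu$-family. Each of the following holds for almost every $f\in\mathcal F$ and almost all initial data.*

(i) *Let $\nu=m$. If the Newton run is regular, then $\{\lambda_k\}$ has the $q$-order of the pair, which is at least two. Moreover, for each $\epsilon>0$,*

$$|\lambda_{k+1}-\lambda_*|\le k^{2/m+\epsilon}|\lambda_k-\lambda_*|^2\quad\text{for all large }k.$$

(ii) *Let the first $\nu$ constraints be affine. Suppose that the Broyden or PSB run is regular and that the pair converges $r$-linearly. Then*

  (a) *$\{\lambda_k\}$ has the $q$-order of the pair;*

  (b) *if $\nu\ge2$, $\{\lambda_k\}$ converges $q$-superlinearly;*

  (c) *if $\nu=m=1$, the $q_1$ factor of $\{\lambda_k\}$ is $0$ or $\infty$.*

*Proof.* Fix one of the methods, and let $\xi$ denote an objective together with initial data. Let $Z$ be the set of $\xi$ whose run satisfies the hypotheses of the relevant part but not its conclusions.

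Each iterate is a continuous function of $\xi$ on the open set where it is defined. The limit is therefore a Borel function on the Borel set where it exists. Assumptions A2 and A3 are open conditions on the objective and the limit. The remaining conditions involve only countably many inequalities between iterates and their limits. Hence $Z$ is a Borel set.

For $W\in\mathcal W_\nu$, let $\mathcal T_W\xi$ be obtained from $\xi$ by replacing $f$ with $f^W$ and applying (2.1) at $k=0$. Each $\mathcal T_W$ is a composition of translations and a shear, so it preserves Lebesgue measure. Also $\mathcal T_V\mathcal T_W=\mathcal T_{V+W}$. By Lemma 2.1, if the run from $\xi$ is regular, then its transform (2.1) is the run from $\mathcal T_W\xi$.

We claim that $\{W\in\mathcal W_\nu:\mathcal T_W\xi\in Z\}$ has measure zero for every $\xi$. If this set is nonempty, the group property lets us assume that $\xi\in Z$. The run from $\xi$ then satisfies the hypotheses.

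In case (i), the claim follows from Lemma 2.2, Theorem 4.1(ii) and Proposition 5.1. In case (ii), Lemma 2.3 gives $\sum\eta_k^2<\infty$, so Theorem 4.1 applies. For almost every $W$, its part (ii) gives (a), its part (iii) with $\sigma=2$ gives (b), and its part (i) gives (c). This proves the claim.

By Tonelli's theorem,

$$\int_{\mathcal W_\nu}\operatorname{vol}(\mathcal T_W^{-1}Z)\,dW=\int\operatorname{vol}\{W:\mathcal T_W\xi\in Z\}\,d\xi=0 .$$

The integrand on the left is the constant $\operatorname{vol}(Z)$, so $Z$ has measure zero. Its section at almost every $f$ therefore has measure zero as well. $\square$

# 6 Summary and Concluding Remarks

Section 3 showed that superlinear convergence of the variable and the pair places no restriction on the $q_1$ factor of the multiplier. This remains so for the Newton method and the standard secant methods. It can happen on every convergent nonterminating run for a given smooth problem.

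Section 4 showed that the dichotomy of Chiang and Tapia is nevertheless the generic behavior. It needs neither their hypothesis on $x$ nor their bounds on $B_k$ and $B_k^{-1}$. The unbounded alternative is generically absent when $\sum\eta_k^m<\infty$, and it can be the generic outcome whenever this series diverges. The exponent $m$ has a simple explanation. A large ratio requires all $m$ components of the multiplier error to be unusually small at once, which is a condition of codimension $m$ on $W$.

Section 5 proved their expectation of typical $q$-superlinear convergence in two cases. One is the Newton method with arbitrary constraints, where the $q$-order is generically at least two. The other is the Broyden and PSB methods with at least two affine constraints. The transformation (2.1) is a tool of analysis, and we do not propose it as an acceleration. A generic $W$ makes the multiplier error follow the error of the pair, and so removes the exceptionally accurate estimates that spoil the $q$-rate.

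Theorem 4.1 applies to every SQP sequence satisfying A1–A4 whose pair is $q$-superlinear, including those produced by DFP and BFGS. For these two updates, however, the transformed sequence is in general not produced by the same update. The same difficulty arises for Broyden and PSB when $W$ acts on nonlinear constraints. We have therefore not proved generic $q$-superlinear convergence of the multiplier, in the sense of Theorem 5.2, for DFP and BFGS, or for Broyden and PSB with fewer than two affine constraints. These cases remain open.
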